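# Conditional Conformal Predictions under Markovian Data: Reversibility in Place of Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster wants its prediction set to contain the next observation with probability $1-\alpha$ given everything observed so far. For general Markov chains, however fast they mix, such a guarantee forces uninformative sets. We prove that it is attainable for all stationary reversible chains, with no assumption of mixing, ergodicity or smoothness. A single method has conditional coverage $1-\alpha$ outside an event of probability $\delta$ at every sample size $n$, and on every such chain its sets converge in size to those of the oracle. We also determine the price of the guarantee. If it must hold for all stationary chains with entropy production at most $\sigma$, the optimal excess length under additive noise is of order $(n^{-1/4}+\sqrt\sigma)/\sqrt\delta$. The lower bound applies to every method, and the mixing time appears in neither bound.

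## 1 Introduction

Prediction models often drive decisions along a single trajectory of a dynamical system, and these decisions need reliable error bars. Conformal Prediction (CP) turns a black-box model into a prediction set whose coverage is guaranteed when the data is exchangeable (Vovk et al., 2005). Zheng & Proutiere (2024) study what survives for Markovian data. They bound the coverage gap of split CP in terms of the mixing time $t_{\rm mix}$ and reduce it by thinning. They end by asking for limits on the trade-off between coverage and size that apply to every method.

Their coverage guarantees are marginal: they average over the current state. A marginally valid set may fail systematically in some states, and a Markov chain may stay in these states for a long time. The forecaster needs coverage given the information $\mathcal F_n$ available at prediction time. Accordingly, the benchmark for size in their analysis is the smallest set with conditional coverage. We ask that the reported set $\hat C_n$ itself satisfy

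$$\mathbb P\Big[\ \mathbb P[Y_n\notin \hat C_n\mid\mathcal F_n]>\alpha\ \Big]\le\delta, \tag{1}$$

where $Y_n$ is the response to be predicted and $\delta$ may be much smaller than $\alpha$. For i.i.d. regression data with continuous covariates, distribution-free guarantees of this kind force uninformative sets (Vovk, 2012; Lei & Wasserman, 2014; Barber et al., 2021). This leads to two questions. *(a) Is there a broad class of Markov chains on which (1) is compatible with sets of oracle size? (b) Which feature of the chain determines the cost of (1)?*

Both answers come from time reversal. In a stationary reversible chain, the previous and the next state are conditionally i.i.d. given the current one. The trajectory thus contains two responses for every visited state, even if no state is visited twice.

**Contributions.**

1. We introduce time-reversal CP (TR-CP), a wrapper that audits the sets proposed by any model. It satisfies (1) for every stationary reversible chain on a standard Borel space (Theorem 4.1). The analysis also covers irreversible chains, non-stationary starts, and models trained on the calibration trajectory. It uses no mixing assumption.

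2. We construct one method that satisfies (1) for all stationary reversible chains and all $n$, and whose sets converge to the oracle size on each of these chains (Theorem 4.3). This becomes impossible if we drop reversibility, the Markov property, or all control of the initial law (Proposition 5.1).

3. We identify the trade-off between conditional coverage and size. When validity is required for all stationary chains with entropy production at most $\sigma$, the optimal excess length is of order $(n^{-1/4}+\sqrt\sigma)/\sqrt\delta$ (Theorem 5.2). The lower bound holds at each individual reversible chain with strictly unimodal symmetric additive noise, even for methods that have the true model built in.

## 2 Related Work

Marginal coverage of split CP under dependence is analyzed by Oliveira et al. (2024), Zheng & Proutiere (2024) and Zhai et al. (2026). Barber & Pananjady (2025) obtain sharp bounds for stationary $\beta$-mixing processes. Online methods control the long-run frequency of errors (Gibbs & Candès, 2021). None of these guarantees implies (1) for small $\delta$. Conditional guarantees for time series have been derived from mixing or regularity conditions (Dai et al., 2026; He & Yang, 2026). In our results, regularity affects only the size of the sets.

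The closest works use repeated measurements. Given independent covariates with several responses each, Lee et al. (2023) control the second moment of the conditional miscoverage. Johnson et al. (2024) multiply the residuals of two responses to bound the error of a predicted probability, and then apply Chebyshev's inequality. We take the product statistic and this use of it from them. Our work differs in four ways: 1) no replicates are collected; 2) our pairs overlap and may be dependent over the whole trajectory; 3) we prove universal convergence to the oracle; 4) we prove matching lower bounds.

Several other ideas are borrowed. The symmetry between past and future underlies the tests of Besag & Clifford (1989) and Chikina et al. (2017). Combining forward and backward martingales goes back to Lyons & Zheng (1988), and paying for data-dependent choices with mutual information to Russo & Zou (2016). To pass from time averages to a fixed time, we adapt an argument of Norris et al. (2014) and the averaging over window lengths used by Han et al. (2021). The rate $n^{-1/4}$ is familiar from honest confidence balls (Li, 1989), and our converse uses the mixture method of minimax testing (Ingster & Suslina, 2003).

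## 3 Preliminaries

### 3.1 Markovian data

Let $\{X_t\}$ be a homogeneous Markov chain on a standard Borel space $\mathcal X$, with kernel $P$ and an invariant probability $\pi$. We assume neither irreducibility nor aperiodicity. The calibration data is $X_0,\dots,X_n$, with $n\ge2$ and $X_0\sim\nu$. The response is
$$Y_t=\varphi(X_t,X_{t+1})$$
for a known function $\varphi$ with values in a standard Borel space $\mathcal Y$. It may be the next state, one of its coordinates, or a return $X_{t+1}/X_t-1$. We wish to predict $Y_n$.

### 3.2 Time reversal

The *flux* of the chain is $Q(dx,dx')=\pi(dx)P(x,dx')$. Swapping the coordinates gives $Q^\top(dx,dx')=\pi(dx)P^*(x,dx')$, where $P^*$ is the reversed kernel. In steady state, the law of $X_{t-1}$ given $X_t,X_{t+1},\dots$ is $P^*(X_t,\cdot)$. The chain is *reversible* if $Q=Q^\top$, and we then take $P^*=P$.

The *entropy production* is $\mathrm{KL}(Q\|Q^\top)$. Let $\mathcal M(\sigma)$ be the class of stationary chains on $\mathcal X$ whose entropy production is at most $\sigma$. Thus $\mathcal M(0)$ consists of all stationary reversible chains. Put $\Delta(x)=\|P(x,\cdot)-P^*(x,\cdot)\|_{TV}$. By Pinsker's inequality, $\int\Delta^2d\pi\le\sigma/2$ on $\mathcal M(\sigma)$.

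**Example 1.** Random walks on weighted graphs, birth–death chains, Metropolis chains, the scalar Gaussian AR(1) model and regularly sampled overdamped Langevin diffusions are reversible. I.i.d. regression data fits our setting if the state consists of the last response and the current covariate. That chain is reversible only when covariate and response are independent, so our results do not conflict with the known impossibility theorems.

### 3.3 Conditional validity

The miscoverage of a set $C\subset\mathcal Y$ at state $x$ is
$$m(x,C)=P\big(x,\{x':\varphi(x,x')\notin C\}\big).$$
A *method* maps the observations and an independent random seed to a set $\hat C_n$. Let $\mathcal F_t$ be generated by the seed, the training data and $X_0,\dots,X_t$. Then (1) reads $\mathbb P[m(X_n,\hat C_n)>\alpha]\le\delta$. The method is *$(\alpha,\delta)$-valid* on a class of chains if this holds for each chain in the class.

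### 3.4 Notation

Throughout, $\alpha,\delta\in(0,1)$ and $[n]=\{1,\dots,n\}$. Intervals of integers may be empty. Set-valued maps have measurable graphs. Size is measured by a $\sigma$-finite measure $\mathcal L$ on $\mathcal Y$, which is Lebesgue measure when we speak of length. The notation $\tilde{\mathcal O}$ hides powers of $\ln n$.

## 4 Time-Reversal CP

### 4.1 The audit

A *candidate* consists of a deterministic margin $\epsilon>0$ and, for each $t\in[n]$, a set $C_t(x)$ with a claimed miscoverage $a_t(x)\in[0,\alpha-\epsilon]$. The claim may be false. The maps $C_t,a_t$ must be known at time $t$. We write $S$ for the *model*, a random element that determines these maps for all $t\in[n]$ and all candidates.

Abbreviate $C_t=C_t(X_t)$ and $a_t=a_t(X_t)$. We check the set against both neighbors of $X_t$:
$$A_t=\mathbb 1\{\varphi(X_t,X_{t+1})\notin C_t\},\qquad B_t=\mathbb 1\{\varphi(X_t,X_{t-1})\notin C_t\}.$$
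The audit statistic is
$$M_t=\max_{I}\sum_{s\in I}W_s,\qquad W_s=(A_s-a_s)(B_s-a_s),$$
where $I$ ranges over the intervals in $[t-1]$. It is nonnegative, nondecreasing and known at time $t$.

The quantities we want to control are
$$m_t=m(X_t,C_t),\qquad g_t=m_t-a_t,\qquad D^2=\frac1n\sum_{t=1}^n\mathbb E g_t^2 .$$
Three things can prevent $B_t$ from acting as a second copy of $A_t$: irreversibility, the initial law, and dependence of the model on the trajectory. We collect them in
$$r=\Big(\frac1n\sum_{t=1}^n\mathbb E\Delta(X_t)^2\Big)^{1/2}+\sqrt{\frac{H+2\ln n}{2n}},\qquad H=\mathrm{KL}(\nu\|\pi)+\mathrm I(S;X_0,\dots,X_n),$$
where $\mathrm I$ denotes mutual information.

**Proposition 4.1.** *For every chain, every candidate and every $b\ge0$,*
$$\Big(\frac1n\sum_{t=1}^n\mathbb E\big[g_t^2\,\mathbb 1\{M_t\le b\}\big]\Big)^{1/2}\le\sqrt{\frac{b+1}n}+r, \tag{2}$$
$$\mathbb EM_n\le n(D^2+Dr)+2\sqrt n. \tag{3}$$

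By (2), a candidate is accurate while its audit statistic is small. By (3), an accurate candidate has a small audit statistic. Neither inequality compares a time average with an average under $\pi$, which is why mixing is not needed.

**TR-CP.** Take countably many candidates, indexed by $j$, positive weights with $\sum_jw_j\le1$, and a bound $\bar r\ge r$. Candidate $j$ *passes* at time $t$ if
$$M^j_t\le b_j:=n\big(\epsilon_j\sqrt{w_j\delta}-\bar r\big)_+^2-1 .$$
The output $\hat C_t$ is the set of any candidate that passes, or $\mathcal Y$ if none does.

*Randomized TR-CP* draws $U$ uniformly from $[n]$. It runs the whole procedure, including training, on the shifted trajectory $X'_t=X_{t+n-U}$, and reports the set of step $U$ as its prediction for $Y_n$.

### 4.2 Conditional coverage

Following Zheng & Proutiere (2024), we distinguish two scenarios.

*1. With restart.* The model is independent of the calibration trajectory and the candidates do not depend on $t$. The model is otherwise arbitrary. On $\mathcal M(\sigma)$ we may take $\bar r=\sqrt{\sigma/2}+\sqrt{\ln(n)/n}$.

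*2. Without restart.* The model is learned from the same trajectory, before or during calibration. If $S$ takes at most $e^{h}$ values, then on $\mathcal M(\sigma)$ we may take $\bar r=\sqrt{\sigma/2}+\sqrt{(h+2\ln n)/(2n)}$.

**Theorem 4.1.** *Whenever $\bar r\ge r$, TR-CP satisfies*
$$\frac1n\sum_{t=1}^n\mathbb P[m(X_t,\hat C_t)\ge\alpha]\le\delta. \tag{4}$$

*(1. With restart) If the chain is stationary, TR-CP satisfies (1). If the chain is reversible, $d\nu/d\pi\le e^h$ and $\bar r^2\ge(h+2\ln n)/(2n)$, it satisfies (1) with $2e\max(1,h)\,\delta$ in place of $\delta$.*

*(2. Without restart) If the chain is stationary, randomized TR-CP satisfies (1).*

### 4.3 Size of the prediction set

#### 4.3.1 Finite-sample bounds

Suppose that the model proposes a set $C_t(x,a)$ for each nominal miscoverage $a$. Put $\omega=n^{-1/4}+\bar r$ and, for $j\ge1$,
$$w_j=\frac1{j(j+1)},\qquad \epsilon_j=\frac{2^j\omega}{\sqrt{w_j\delta}} .$$
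For each $j$ with $\epsilon_j<\alpha$, candidate $j$ uses the set $C_t(x,\alpha-\epsilon_j)$ and claims miscoverage $\alpha-\epsilon_j$. We output the first candidate that passes. Let $\hat\epsilon$ be its margin, with $\hat\epsilon=\alpha$ if none passes. The output is thus the model's own set at level $\alpha-\hat\epsilon$. Let $D$ now denote the largest of the errors of these candidates. The method does not need to know it.

**Theorem 4.2.** *For TR-CP and its randomized version, and for all $j\ge1$,*
$$\mathbb P[\hat\epsilon>\epsilon_j]\le\frac{2(1+D/\omega)^2}{(2^j-1)^2}.$$
*Consequently, for a universal constant $c$,*
$$\mathbb E\hat\epsilon\le c\,\frac{(\omega+D)\ln(2+D/\omega)}{\sqrt\delta}.$$

The model error $D$ need not conceal a mixing time either, as the next result shows.

**Proposition 4.2.** *Let $\mathcal X=[0,1]^d$ and $\beta\in(0,1]$, and let $s:\mathcal X\times\mathcal Y\to[0,1]$ be a score function. There is a model, learned during calibration and proposing sublevel sets of $s$, for which randomized TR-CP is $(\alpha,\delta)$-valid on all of $\mathcal M(0)$. Suppose that a chain in $\mathcal M(0)$ has a conditional score distribution function satisfying, for some $L$,*
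$$|F(v\mid x)-F(v'\mid x')|\le L\big(|v-v'|+\|x-x'\|^\beta\big)\quad\text{for all }v,v'\in\mathbb R,\ x,x'\in\mathcal X .$$
*Then*
$$\mathbb E\,|m(X_n,\hat C_n)-\alpha|=\tilde{\mathcal O}\Big(\big(n^{-1/4}+n^{-\beta/(2\beta+d)}\big)/\sqrt\delta\Big),$$
*with constants depending only on $L,\beta,d$.*

For $d\ge2\beta$ and fixed $\delta$, this is the usual nonparametric rate for independent data, up to logarithms.

#### 4.3.2 Asymptotic optimality

We now remove all assumptions on the model. The oracle size at state $x$ is
$$\ell^\star(x)=\inf\{\mathcal L(C):m(x,C)<\alpha\}.$$
If $\mathcal L$ is Lebesgue measure and the response has a conditional density, this is the size of the highest-density region of level $1-\alpha$.

**Theorem 4.3.** *There is a method, using only $X_0,\dots,X_n$ and a seed, that is $(\alpha,\delta)$-valid on $\mathcal M(0)$ for every $n$ and has the following property. For every chain in $\mathcal M(0)$, as $n\to\infty$,*
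$$\mathbb P[m(X_n,\hat C_n)>\alpha]\to0\qquad\text{and}\qquad\mathcal L(\hat C_n)-\ell^\star(X_n)\to0\ \text{ in probability.}$$

## 5 Fundamental Limits

In this section, $X_0,\dots,X_n$ is all the data. We fix a stationary chain $(\pi,P)$ and ask how large the sets of a valid method must be under it. The method may have any fixed model built in, including $(\pi,P)$ itself. We call $P$ *atomless* if every $P(x,\cdot)$ is atomless.

### 5.1 The role of the assumptions

**Proposition 5.1.** *Let $P$ be atomless. Suppose that a method satisfies (1) for one of the following classes:*

- *(a) all stationary Markov chains;*
- *(b) all stationary processes whose law is invariant under time reversal;*
- *(c) all reversible Markov chains with an arbitrary initial state.*

*Then $\mathbb P[Y_n\notin\hat C_n]\le\delta$ under $(\pi,P)$. If $P(x,\cdot)=\pi$ for all $x$ and $\alpha<1/4$, the same conclusion follows from validity on the stationary chains with $t_{\rm mix}=1$.*

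Such a method must have marginal coverage $1-\delta$. For $\delta<\alpha$ it therefore cannot approach the highest-density region of level $1-\alpha$. With Gaussian noise, its length diverges as $\delta\to0$.

### 5.2 The price of conditional coverage

Let $f:\mathcal X^2\to[-1,1]$ satisfy $\int f(x,x')P(x,dx')=0$ for all $x$. For $u\in(0,1/2]$, let $m_u(x,C)$ be the miscoverage under the kernel
$$P_u(x,dx')=(1+uf(x,x'))P(x,dx').$$
The next theorem shows that a valid method must cover under $P_u$, although the data comes from $P$.

**Theorem 5.1.** *Let $(\pi,P)$ be reversible and atomless, and let $\sigma\ge0$. Every method that is $(\alpha,\delta)$-valid on $\mathcal M(\sigma)$ satisfies, under $(\pi,P)$,*
$$\mathbb P\big[m_u(X_n,\hat C_n)>\alpha\big]^2\le17\,\delta\,\max\Big(1,\frac{u^2}{\max(n^{-1/2},\sigma)}\Big).$$

To convert this into a bound on length, we use a strictly unimodal version of the noise model of Zheng & Proutiere (2024).

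**Assumption 1.** The chain $(\pi,P)$ is reversible and $\mathcal Y=\mathbb R$. Given $X_t=x$, the noise $Y_t-\mu(x)$ has a density $\rho$ that does not depend on $x$ and is continuous, symmetric and strictly decreasing on $\mathbb R_+$.

Let $q_a$ be the $(1-a)$ quantile of the absolute noise. The oracle length is $2q_\alpha$.

**Theorem 5.2.** *Suppose that Assumption 1 holds and $\delta\le1/68$. Put*
$$\Gamma=\frac{n^{-1/4}+\sqrt\sigma}{\sqrt\delta}.$$
*There are $c_1,c_2>0$, depending only on $\alpha$ and $\rho$, such that the following holds under $(\pi,P)$.*

*(1. Lower bound) Every method that is $(\alpha,\delta)$-valid on $\mathcal M(\sigma)$ satisfies*
$$\mathbb P\big[\mathcal L(\hat C_n)\ge2q_\alpha+c_1\min(\Gamma,1)\big]\ge1/2 .$$

*(2. Upper bound) TR-CP with the sets $[\mu(x)-q_a,\mu(x)+q_a]$ is $(\alpha,\delta)$-valid on $\mathcal M(\sigma)$. If $\Gamma\le\alpha/40$, it satisfies*
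$$\mathbb P\big[\mathcal L(\hat C_n)\le2q_\alpha+c_2\Gamma\big]\ge3/4 .$$

In this range of $\delta$, the oracle length is thus asymptotically attainable if and only if $\delta\gg n^{-1/2}+\sigma$. For reversible chains, $\delta$ may vanish almost as fast as $n^{-1/2}$. Theorem 4.3, on the other hand, does not extend to $\mathcal M(\sigma)$ for any $\sigma>0$.

## 6 Examples

**The Gaussian AR(1) model.** Let $X_{t+1}=\vartheta X_t+\xi_{t+1}$ with standard Gaussian noise, in steady state, and let $Y_t=X_{t+1}$. Assumption 1 holds for all $|\vartheta|<1$. Validity on $\mathcal M(0)$ costs an excess length of order $n^{-1/4}/\sqrt\delta$, with constants independent of $\vartheta$. The order is the same for independent data as for a chain whose relaxation time exceeds $n$.

**Random walks on graphs.** Consider a lazy random walk on an unknown connected simple graph with $k\ge2$ vertices, started at any vertex. Then $d\nu/d\pi\le k^2$, so TR-CP run with $h=2\ln k$ and tolerance $\delta/(4e\ln k)$ satisfies (1). If the model's claims are correct, (3) shows that a candidate with a fixed margin passes with high probability once $n\gg(\ln(k)/\delta)^2$. For comparison, the mixing time on the cycle is of order $k^2$.

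## 7 Conclusion

For stationary reversible Markov chains, finite-sample conditional validity is compatible with universal convergence to the oracle size. Its price is set by the sample size and the entropy production. The rate $n^{-1/4}$ is slow, so small margins require long trajectories, whatever the method. A bound on the irreversibility must be supplied by the user, as Proposition 5.1 shows. We have not determined whether the logarithm in Theorem 4.2, or the factor $\max(1,h)$ for non-stationary starts, can be improved.

## Appendix A: Proofs

### A.1 Proof of Proposition 4.1

We may assume $H<\infty$. The following lemma contains the backward half of the argument.

**Lemma A.1.** *Let $I\subset[n]$ be any random interval and let $V=\mathbb E\sum_{t\in I}g_t^2$. Then*
$$\Big|\mathbb E\sum_{t\in I}g_t(B_t-m_t)\Big|\le r\sqrt{nV}.$$

*Proof.* Define $m_t^*$ like $m_t$, with $P^*$ in place of $P$. Both $g_t$ and $m_t^*$ are functions of $(S,X_t)$, and $B_t$ is a function of $(S,X_{t-1},X_t)$.

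Let $\mathbb Q$ be the law under which $S$ keeps its distribution and $X_0,\dots,X_n$ is an independent stationary chain. By the chain rule, the true law of $(S,X_0,\dots,X_n)$ has relative entropy $H$ with respect to $\mathbb Q$. Under $\mathbb Q$, given $(S,X_t,\dots,X_n)$, the variable $B_t$ is Bernoulli with mean $m_t^*$.

For $\lambda\in\mathbb R$ and a deterministic interval $J\subset[n]$, put
$$G_J=\sum_{t\in J}\big[\lambda g_t(B_t-m_t^*)-\lambda^2g_t^2/8\big].$$
Integrate out $X_{t-1}$ for $t\in J$ in increasing order. Hoeffding's lemma gives $\mathbb E_{\mathbb Q}e^{G_J}\le1$. There are at most $n^2$ intervals, so the Donsker–Varadhan inequality yields
$$\mathbb EG_I\le\mathbb E\max_JG_J\le H+\ln\mathbb E_{\mathbb Q}\,e^{\max_JG_J}\le H+2\ln n .$$
Optimizing over $\lambda$ of either sign,
$$\Big|\mathbb E\sum_{t\in I}g_t(B_t-m_t^*)\Big|\le\sqrt{V(H+2\ln n)/2}.$$
Finally, $|m_t^*-m_t|\le\Delta(X_t)$. By Cauchy–Schwarz, replacing $m_t^*$ by $m_t$ costs at most $\big(V\sum_{t=1}^n\mathbb E\Delta(X_t)^2\big)^{1/2}$. ∎

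In the forward direction, $B_t$ is $\mathcal F_t$-measurable and $\mathbb E[A_t\mid\mathcal F_t]=m_t$. Hence
$$W_t=g_t^2+g_t(B_t-m_t)+Z_t,\qquad Z_t=(A_t-m_t)(B_t-a_t), \tag{5}$$
where $Z_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[Z_t\mid\mathcal F_t]=0$ and $\mathbb EZ_t^2\le1/4$.

**Proof of (2).** The set $I=\{t\in[n]:M_t\le b\}$ is an interval $[\tau]$. Since $|W_\tau|\le1$,
$$\sum_{t\in I}W_t\le M_\tau+1\le b+1 .$$
Since $\{t\in I\}\in\mathcal F_t$, we have $\mathbb E\sum_{t\in I}Z_t=0$. By (5) and Lemma A.1, $V-r\sqrt{nV}\le b+1$. Therefore $\sqrt V\le\sqrt{b+1}+r\sqrt n$.

**Proof of (3).** Let $I$ attain the maximum defining $M_n$, and sum (5) over $I$. The first term has expectation $V\le nD^2$. The second has expectation at most $nDr$, by Lemma A.1. The third is at most $2\max_{k\le n}|\sum_{t\le k}Z_t|$, whose expectation is at most $2\sqrt n$ by Doob's $L^2$ inequality. ∎

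### A.2 Proof of Theorem 4.1

**Time average.** Let $E_t$ be the event that some candidate passes at time $t$ and has miscoverage at least $\alpha$ at $X_t$. Such a candidate $j$ has $b_j\ge0$ and $g^j_t\ge\epsilon_j$. When $b_j\ge0$, the right side of (2) is at most $\epsilon_j\sqrt{w_j\delta}$. Markov's inequality and a union bound give
$$\frac1n\sum_{t=1}^n\mathbb P[E_t]\le\sum_jw_j\delta\le\delta. \tag{6}$$
This proves (4).

**Without restart.** For each value of $U$, the shifted trajectory has the same law as the original one. The failure probability of randomized TR-CP is therefore at most the average in (4).

**With restart.** Deleting the beginning of the trajectory can only decrease the audit statistics. Since the candidates do not depend on time, $E_n$ implies that the segment $(X_{n-t},\dots,X_n)$ realizes $E_t$. Writing the initial law as a subscript, we get
$$\mathbb P_\nu[E_n]\le\frac1n\sum_{t=1}^n\mathbb P_{\nu P^{n-t}}[E_t]. \tag{7}$$
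For $\nu=\pi$, the claim follows from (6).

Now let the chain be reversible and let $\phi=d\nu/d\pi\le e^h$. Then $\nu P^k$ has density $P^k\phi$. As in Norris et al. (2014), we use the maximal inequality of Rota (1962) and Starr (1966): for reversible $P$ and $1<p\le\infty$, with conjugate exponent $p'$,
$$\big\|\sup_{k\ge0}|P^{2k}\phi|\big\|_{L^p(\pi)}\le p'\|\phi\|_{L^p(\pi)}\quad\text{for all }\phi\in L^p(\pi).$$
Take $p'=\max(1,h)$, so that $\|\phi\|_p\le e^{h/p'}\le e$. Put $\phi^*=\sup_kP^k\phi$ and $z=\int\phi^*d\pi$. Applying the inequality to $\phi$ and to $P\phi$ gives $1\le z\le2e\max(1,h)$.

The probability $\nu^*=\phi^*\pi/z$ has density at most $e^h$, so (6) holds for the chain started from $\nu^*$. Since $\nu P^k\le z\nu^*$ for every $k$, the right side of (7) is at most $z\delta$. ∎

### A.3 Proof of Theorem 4.2

The tail bound is trivial if $\epsilon_j\ge\alpha$. Otherwise, $\hat\epsilon>\epsilon_j$ at any step $t\le n$ implies $M_n^j>b_j$. We have
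$$b_j=n\big((2^j-1)\omega+n^{-1/4}\big)^2-1\ge(2^j-1)^2n\omega^2,$$
while (3) gives $\mathbb EM_n^j\le2n(D+\omega)^2$. Markov's inequality proves the tail bound.

Let $k=\lceil\log_2(2+D/\omega)\rceil$. Then $\mathbb P[\hat\epsilon>\epsilon_j]\le8\cdot4^{k-j}$, and $\epsilon_j\le(j+1)2^j\omega/\sqrt\delta$. Hence
$$\mathbb E\hat\epsilon\le\epsilon_k+8\sum_{j\ge k}4^{k-j}\epsilon_{j+1}=\mathcal O\big(k2^k\omega/\sqrt\delta\big).\qquad∎$$

### A.4 Proof of Proposition 4.2

**The model.** Partition $\mathcal X$ into $K\asymp n^{d/(2\beta+d)}$ equal cubes. Suppose that the cube of $x$ was visited $N$ times during $[t-1]$. If $N=0$, put $C_t(x,a)=\mathcal Y$. Otherwise, take the scores of its first $2^{\lfloor\log_2N\rfloor}$ visits. Let $\hat v$ be the smallest multiple of $1/n$ at which their empirical distribution function reaches $1-a$, and put $C_t(x,a)=\{y:s(x,y)\le\hat v\}$.

**Validity.** At most $\log_2n$ levels $a$ are used, whatever $\bar r$ is. For each cube and each $i\le\log_2n$, let $S$ record the time of the $2^i$-th visit, if it occurs before $n$, and the thresholds it produces. This determines all candidates. It takes at most $e^h$ values, with $h=\mathcal O(K\ln^3n)$. Theorem 4.1 gives validity with $\bar r=\tilde{\mathcal O}(\sqrt{K/n})$.

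**Accuracy.** Fix a cube, an integer $i$ and a grid point $v\in[-1/n,1]$. Sum the martingale differences $\mathbb 1\{s(X_t,Y_t)\le v\}-F(v\mid X_t)$ over those $t<n$ that are among the first $2^i$ visits to the cube. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/n$ all these sums are $\mathcal O(\sqrt{2^i\ln n})$.

Let $N_t$ be the number of visits to the cube of $X_t$ during $[t-1]$. On the above event, use the bound at $\hat v$ and at $\hat v-1/n$, together with the regularity of $F$. For every candidate this gives
$$|g_t|=\mathcal O\Big(K^{-\beta/d}+\sqrt{\ln(n)/\max(N_t,1)}\Big).$$
Every trajectory satisfies $\sum_t1/\max(N_t,1)\le K(2+\ln n)$. Thus $D^2=\mathcal O(K^{-2\beta/d}+K\ln^2(n)/n)$.

The reported miscoverage differs from $\alpha$ by at most $\hat\epsilon+\max_j|g^j_U|$. The second term has mean at most $D\sqrt{\log_2n}$, and Theorem 4.2 bounds the mean of the first. ∎

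### A.5 Proof of Theorem 4.3

Put $\psi(v)=v/(1+v)$, with $\psi(\infty)=1$, and write $|C|=\psi(\mathcal L(C))$.

**A countable family of candidates.** Let $\mathcal A$ be a countable algebra generating the Borel sets of $\mathcal X$. Let $\mathcal R$ be a countable ring of sets of finite $\mathcal L$-measure that covers $\mathcal Y$ and generates its Borel sets. Enumerate all quadruples $(C^j,a^j,\epsilon_j,\delta_j)$ such that:

- $\epsilon_j\in(0,\alpha)$ and $\delta_j\in(0,\delta/2]$ are rational;
- $C^j$ and $a^j$ are constant on the cells of a finite partition in $\mathcal A$;
- $C^j$ takes values in $\mathcal R\cup\{\mathcal Y\}$, and $a^j$ takes rational values in $[0,\alpha-\epsilon_j]$.

Fix a chain in $\mathcal M(0)$ and put $D_j^2=\int(m(x,C^j(x))-a^j(x))^2\pi(dx)$. We claim that
$$\inf_j\Big\{\int|C^j|\,d\pi+2\delta_j+\frac{D_j^2}{\epsilon_j^2\delta_j}\Big\}\le\int\psi(\ell^\star)\,d\pi. \tag{8}$$

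For each $x$, a set of finite size can be approximated by members of $\mathcal R$ simultaneously under $\mathcal L$ and under the conditional law of the response. Hence
$$\ell^\star(x)=\inf\{\mathcal L(R):R\in\mathcal R,\ m(x,R)<\alpha\},$$
which is finite and measurable.

Given $\gamma>0$, let $R(x)$ be the first member of $\mathcal R$ with $m(x,R(x))<\alpha$ and $\mathcal L(R(x))\le\ell^\star(x)+\gamma$. There are a finite subfamily of $\mathcal R$ and a rational $\epsilon\in(0,\alpha)$ such that, outside a set of $\pi$-measure at most $\gamma$, $R(x)$ lies in the subfamily and $m(x,R(x))\le\alpha-\epsilon$. Replace $R(x)$ by $\mathcal Y$ on the exceptional set. The resulting rule $C^\circ$ takes finitely many values, has miscoverage at most $\alpha-\epsilon$ everywhere, and satisfies
$$\int|C^\circ|\,d\pi\le\int\psi(\ell^\star)\,d\pi+2\gamma .$$
Fix a positive rational $\delta'\le\min(\gamma,\delta/2)$. Approximating $C^\circ$ and $m(\cdot,C^\circ(\cdot))$ by $\mathcal A$-simple maps, we find $j$ with $\epsilon_j=\epsilon$, $\delta_j=\delta'$, $\pi(C^j\ne C^\circ)\le\gamma$ and $D_j^2\le\gamma\epsilon^2\delta'$. Letting $\gamma\to0$ proves (8).

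**The method.** Let $k=\lfloor\sqrt n\rfloor$. If $k<2/\delta$, output $\mathcal Y$. Otherwise, we first define an online procedure on $k$ blocks. Block $i\in\{0,\dots,k-1\}$ has origin $ik$ and prediction times $ik+1,\dots,ik+k$.

In each block and for each $j\le k$, run TR-CP afresh with the single candidate $j$, weight $1$, horizon $k$, tolerance $\delta_j$ and $\bar r=\sqrt{2\ln(k)/k}$. Let $L_{ij}\in[0,2]$ be $2\delta_j$ plus the average of $|\cdot|$ over the $k$ resulting sets.

At time $ik$, draw $J_i\in[k]$ by exponential weights on the losses of the earlier blocks, and follow run $J_i$ during block $i$. For arbitrary losses in $[0,2]$, with $k$ rounds and $k$ experts, exponential weights has expected average regret at most $\sqrt{2\ln(k)/k}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

The method draws $U$ uniformly from $[k^2]$, runs this procedure on $X_{n-U},\dots,X_n$, and reports its last set. By stationarity, expectations for the reported set equal time averages for the online procedure.

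**Validity.** Put
$$p_n=\mathbb P[m(X_n,\hat C_n)\ge\alpha],\qquad\bar\delta_n=\frac1k\sum_i\mathbb E\delta_{J_i}.$$
Suppose that $\mathbb P[J_i=j]\ge k^{-2}$. Conditionally on $J_i=j$, block $i$ is a reversible chain whose initial density is at most $k^2$, and the candidate is deterministic. Thus $H\le2\ln k$, and (4) applies with tolerance $\delta_j$. The remaining values of $J_i$ have total probability at most $1/k$. Therefore
$$p_n\le\bar\delta_n+1/k\le\delta. \tag{9}$$

**Convergence.** Fix $j$. Its threshold is $(1+o(1))k\epsilon_j^2\delta_j$. By (3), its audit statistic at the end of a block has mean at most $kD_j^2+o(k)$. So the probability that it fails in a given block is at most $D_j^2/(\epsilon_j^2\delta_j)+o(1)$. Hence $\mathbb EL_{ij}$, which does not depend on $i$, is at most the expression in braces in (8) plus $o(1)$. The regret bound and (8) give
$$\limsup_n\big(\mathbb E|\hat C_n|+2\bar\delta_n\big)\le\int\psi(\ell^\star)\,d\pi .$$

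Let $G_n=|\hat C_n|-\psi(\ell^\star(X_n))$. By (9), $\limsup_n(\mathbb EG_n+2p_n)\le0$. Moreover $G_n\ge-1$ always, and $G_n\ge0$ whenever $m(X_n,\hat C_n)<\alpha$. Thus $\|G_n\|_{L^1}\le\mathbb EG_n+2p_n$. It follows that $G_n\to0$ in $L^1$, and then that $p_n\to0$. Since $\ell^\star(X_n)$ is finite and its law does not depend on $n$, inverting $\psi$ completes the proof. ∎

### A.6 Proof of Proposition 5.1

Draw a stationary path $x_0,\dots,x_{k-1}$ from $(\pi,P)$, with $k>n+1$. Its points are almost surely distinct. In each case we build a process on these points, apply (1) to it, and average over the path.

(a) Visit the points cyclically from a uniform start. This is a stationary Markov chain. Its conditional miscoverage is $0$ or $1$, so its probability of a miss is at most $\delta$. Of the $k$ windows of length $n+2$, the $k-n-1$ that do not wrap around are distributed as paths of $(\pi,P)$. Let $k\to\infty$.

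(b) Traverse the same cycle in a direction chosen once by a fair coin. This process is stationary and invariant under time reversal. Two observations reveal the direction, so the conditional miscoverage is again $0$ or $1$. If $(\pi,P)$ is reversible, the windows that do not wrap around have the law of $(\pi,P)$ in both directions, and we conclude as in (a). If it is not, only the forward direction can be used, and the bound in this case is $2\delta$ in place of $\delta$.

(c) Take the birth–death chain on $x_0,\dots,x_{n+1}$ that starts at $x_0$, steps right with probability $1-\gamma>\alpha$ and left with probability $\gamma$, holding at the ends. It is reversible and follows $x_0,\dots,x_n$ with probability $(1-\gamma)^n$. Omitting $\varphi(x_n,x_{n+1})$ then gives miscoverage above $\alpha$. Let $\gamma\to0$.

For the last claim, move to the next point of the cycle with probability $1/4$, and to a uniform point of the cycle otherwise. From any other state, move to a uniform point of the cycle. Every row is within $1/4$ of the uniform law in total variation, so $t_{\rm mix}=1$. Omitting the response of the successor gives miscoverage above $\alpha$. As $k\to\infty$, the visited indices and the successor of the last one are distinct with probability tending to one. The corresponding points are then i.i.d. with law $\pi$. ∎

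### A.7 Proof of Theorem 5.1

Let $E=\{m_u(X_n,\hat C_n)>\alpha\}$. The symbols $\mathbb P,\mathbb E$ refer to $(\pi,P)$ and the seed. We construct random chains that behave like $P_u$ on a finely scattered set of states, and whose trajectories resemble those of $P$.

**Random marks.** Take a refining sequence of finite Borel partitions of $\mathcal X$ that separates points. All limits below are along this sequence, with $n$ fixed. Let $p\in(0,1/2]$. Independently, give each cell the mark $u$ with probability $p$ and the mark $-up/(1-p)$ otherwise. Let $\theta(x)$ be the mark of the cell of $x$. The marks have mean zero, variance $v\le2u^2p$ and modulus at most $1/2$.

For an atomless probability $\chi$ and a fixed function $|\zeta|\le1$,
$$\mathbb E_\theta\Big(\int\theta\zeta\,d\chi\Big)^2\le\sum_{\text{cells }c}\chi(c)^2\to0, \tag{10}$$
because the sum decreases to the $\chi\otimes\chi$ measure of the diagonal. In the same way, $\int\theta^2d\pi\to v$ in probability, since $\pi=\pi P$ is atomless.

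Put $T(x,x')=1+\theta(x)f(x,x')\in[1/2,3/2]$. Note that $\int T(x,x')P(x,dx')=1$.

**Reversible alternatives.** Normalize the symmetric measure $T(x,x')T(x',x)Q(dx,dx')$. It is the flux of a chain in $\mathcal M(0)$, given by
$$P_\theta(x,dx')=\frac{T(x,x')T(x',x)}{R(x)}P(x,dx'),\qquad\pi_\theta=\frac{R\,\pi}{\int R\,d\pi},$$
where $R(x)\in[1/2,3/2]$ normalizes the row.

Fix $x$ and a Borel set $A$. Applying (10) to the two terms of $T(x,x')$, we get, in probability,
$$\int_AT(x,x')\,\theta(x')f(x',x)\,P(x,dx')\to0 .$$
Consequently, in probability,
$$R(x)\to1,\qquad\int R\,d\pi\to1,\qquad P_\theta(x,A)-\int_AT(x,x')P(x,dx')\to0 . \tag{11}$$

Fix a seed and a path $x_0,\dots,x_n$ of distinct points that together realize $E$. Almost every path has distinct points, and these eventually lie in distinct cells. By (11), the likelihood ratio $\Lambda_\theta$ of the path, which is bounded, differs from
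$$\prod_{t=0}^{n-1}T(x_t,x_{t+1})T(x_{t+1},x_t)$$
by a term that vanishes in probability. Also by (11), the probability that $\theta(x_n)=u$ while the miscoverage $m_\theta(x_n,\hat C_n)$ under $P_\theta$ is at most $\alpha$ tends to zero. Restrict to $\theta(x_n)=u$ and average over the independent marks of the other points. This gives
$$\liminf\ \mathbb E_\theta\big[\Lambda_\theta\mathbb 1\{m_\theta(x_n,\hat C_n)>\alpha\}\big]\ge p\big(1+uf(x_n,x_{n-1})\big)\Lambda\ge\frac p2\Lambda,$$
where
$$\Lambda=\prod_{t=1}^{n-1}(1+z_t),\qquad z_t=vf(x_t,x_{t-1})f(x_t,x_{t+1}).$$
The method is valid for every $\theta$, so Fatou's lemma gives $\delta\ge\frac p2\,\mathbb E[\Lambda\mathbb 1_E]$.

Under $\mathbb P$, each $z_t$ has mean zero given $X_0,\dots,X_t$, and $1/(1+z_t)\le(1-z_t)/(1-v^2)$. Hence $\mathbb E[1/\Lambda]\le(1-v^2)^{-(n-1)}$. Choose $p=\frac12\min(1,u^{-2}n^{-1/2})$. Then $v^2\le1/n$, so $\mathbb E[1/\Lambda]\le e$. By Cauchy–Schwarz,
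$$\mathbb P[E]^2\le\mathbb E[\Lambda\mathbb 1_E]\,\mathbb E[1/\Lambda]\le4e\,\delta\max(1,u^2\sqrt n). \tag{12}$$

**Irreversible alternatives.** Let $\sigma>0$ and take $p=\min(1/2,\sigma/(17u^2))$. The probability measure $F(dx,dx')=T(x,x')Q(dx,dx')$ has first marginal $\pi$. By reversibility of $P$, its second marginal is $(1+\eta)\pi$, where
$$\eta(x')=\int\theta(x)f(x,x')P(x',dx).$$
By (10), $\eta(x')\to0$ in probability for each $x'$. Hence $\kappa:=\int\eta_+d\pi=\int\eta_-d\pi\to0$ in probability.

We correct the marginals. Let $G=\kappa^{-1}(\eta_+\pi)\otimes(\eta_-\pi)$, or $G=0$ if $\kappa=0$. Both $F+G$ and $G+G^\top$ have equal marginals. Therefore
$$Q_\theta=\frac{F+2G+G^\top}{1+3\kappa}$$
is the flux of a stationary chain.

The measure $2G+G^\top$ has mass $3\kappa$ and is at most twice its transpose. The log-sum inequality and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(Q_\theta\|Q_\theta^\top)\le\int\frac{(T(x,x')-T(x',x))^2}{T(x',x)}\,dQ+3\kappa\ln2\le8\int\theta^2d\pi+3\kappa\ln2 .$$
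The right side converges in probability to $8v\le16u^2p<\sigma$. So this chain belongs to $\mathcal M(\sigma)$ with probability tending to one.

The first marginal of $2G+G^\top$ has density at most $2|\eta|$. We may therefore choose the kernel so that
$$\pi_\theta\ge\frac{\pi}{1+3\kappa},\qquad P_\theta(x,dx')\ge\frac{T(x,x')}{1+2|\eta(x)|}P(x,dx').$$
Fix again a seed and a path of distinct points realizing $E$. The path law of the new chain dominates a measure whose density at this path is $\prod_{t<n}T(x_t,x_{t+1})$ times a bounded factor tending to one in probability. On $\{\theta(x_n)=u\}$, the miscoverage is at least $m_u(x_n,\hat C_n)/(1+2|\eta(x_n)|)$, which exceeds $\alpha$ except with vanishing probability. Once the points lie in distinct cells,
$$\mathbb E_\theta\Big[\mathbb 1\{\theta(x_n)=u\}\prod_{t<n}T(x_t,x_{t+1})\Big]=p .$$
Apply validity to those $\theta$ for which the chain lies in $\mathcal M(\sigma)$, and use Fatou's lemma. We obtain $\delta\ge p\,\mathbb P[E]$, that is,
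$$\mathbb P[E]\le\delta\max(2,17u^2/\sigma). \tag{13}$$
The theorem follows from (12) when $\sigma\le n^{-1/2}$, and from (13) otherwise. ∎

### A.8 Proof of Theorem 5.2

For $0\le t\le\alpha/2$, the identity $2\int_{q_\alpha}^{q_{\alpha-t}}\rho=t$ gives
$$\frac t{\rho(0)}\le2q_{\alpha-t}-2q_\alpha\le\frac t{\rho(q_{\alpha/2})}. \tag{14}$$

**Upper bound.** Take $\bar r=\sqrt{\sigma/2}+\sqrt{\ln(n)/n}$. Theorem 4.1 gives validity on $\mathcal M(\sigma)$. Since $\ln n\le\sqrt n$, we have $\omega\le2(n^{-1/4}+\sqrt\sigma)$, so $\epsilon_2\le20\Gamma\le\alpha/2$. Under $(\pi,P)$ the model error $D$ is zero, and Theorem 4.2 gives $\mathbb P[\hat\epsilon>\epsilon_2]\le2/9$. The claim follows from (14).

**Lower bound.** The kernel is atomless because the response has a density. Let $\kappa=\alpha/(2-\alpha)$ and
$$f(x,x')=\begin{cases}-\kappa&\text{if }|\varphi(x,x')-\mu(x)|\le q_{\alpha/2},\\ 1&\text{otherwise.}\end{cases}$$
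This function has mean zero under each $P(x,\cdot)$. Under $P_u$, the noise density is $(1-u\kappa)\rho$ on $[-q_{\alpha/2},q_{\alpha/2}]$ and $(1+u)\rho$ elsewhere.

Since $\rho$ is strictly decreasing, we can choose $u_0\in(0,1/2]$ with
$$u_0\kappa\le\alpha/4,\qquad(1+u_0)\rho(q_{\alpha/2})\le(1-u_0\kappa)\rho(q_{3\alpha/4}).$$
For $0<u\le u_0$, put $a=\alpha-u\kappa(1-\alpha)\ge3\alpha/4$. Then $[-q_a,q_a]$ is a highest-density region of the perturbed noise. So every set of length at most $2q_a$ has coverage under $P_u$ at most
$$(1-u\kappa)(1-a)=(1-\alpha)(1-u^2\kappa^2)<1-\alpha .$$
Now take
$$u=\min\Big(u_0,\sqrt{\frac{\max(n^{-1/2},\sigma)}{68\,\delta}}\Big).$$
Since $\delta\le1/68$, Theorem 5.1 gives $\mathbb P[\mathcal L(\hat C_n)\le2q_a]\le1/2$. By (14),
$$2q_a-2q_\alpha\ge\frac{u\kappa(1-\alpha)}{\rho(0)}\ge c_1\min(\Gamma,1),$$
for a constant $c_1>0$ depending only on $\alpha$ and $\rho$. ∎
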